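\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\DeclareMathOperator{\Var}{Var}

\title{\Large\bfseries Efficient Estimation of Binary Logit Models with\\
Three-Dimensional Panel Data of Any Shape}
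\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In binary logit models with sender-time, receiver-time, and pair effects, the bias-corrected fixed effects estimator is known to be asymptotically normal when the panel dimensions $I$, $J$, and $T$ grow proportionally. We obtain the same limit distribution under the sole rate condition $\min(I,J,T)\to\infty$, and show that this condition cannot be dropped. More generally, a single conditional likelihood estimator is correctly centered, asymptotically normal, and efficient whenever $I,J,T\geq2$ and $IJT\to\infty$, even if one or two dimensions are fixed. The result covers the exact conditional maximum likelihood estimator and a version whose criterion can be evaluated in almost linear time. For panels in which all dimensions grow, we also give an efficient debiased estimator that is computed from fixed effects fits and matrix products, and we extend the conditional likelihood result to sparse networks.
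\end{abstract}

\section{Introduction}

The incidental parameter problem of Neyman and Scott (1948) is unusually hard to repair in three-dimensional panels. Suppose that binary links between $I$ senders and $J$ receivers are recorded in $T$ periods, and that a logit model includes the effects $\alpha_{it}+\gamma_{jt}+\rho_{ij}$. With $n=IJT$ observations, the fixed effects estimator has a standard deviation of order $n^{-1/2}$ and a larger bias of order $1/I+1/J+1/T$. Theorem 2 of Stammann (2023) states that subtracting the leading bias gives a centered normal limit, with the inverse profile Hessian $W^{-1}$ as covariance matrix. That theorem and its generalization by Czarnowske and Stammann (2025) assume that $I$, $J$, and $T$ diverge proportionally.

Actual panels are seldom cubes. The trade application in Stammann (2023) has 237 countries and 24 years, and firm-destination-year panels are more lopsided still. In this paper, we keep the model and ask what can be achieved when nothing is assumed about the shape of the panel. We have four results.
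\begin{enumerate}[i)]
\item A conditional likelihood estimator gives valid $\sqrt n$-inference whenever $I,J,T\geq2$ and $n\to\infty$. If $\min(I,J,T)\to\infty$, however slowly, its asymptotic covariance matrix is $W^{-1}$ (Theorem \ref{thm:main}).
\item The estimator attains the efficiency bound for every shape (Theorem \ref{thm:bound}). If one dimension is fixed, the bound can be strictly larger than $W^{-1}$ (Example \ref{ex:gap}).
\item If $\min(I,J,T)\to\infty$, an explicit one-step estimator, built from estimated fixed effects, is also efficient (Theorem \ref{thm:onestep}).
\item The conditional likelihood estimator keeps the covariance matrix $W^{-1}$ in sparse networks, provided that the expected number of links per fixed effect diverges (Theorem \ref{thm:sparse}).
\end{enumerate}
Conditioning on sufficient statistics is a classical way to avoid bias. What has to be shown is that no information is lost by conditioning on all $IT+JT+IJ$ overlapping sums. We prove this by approximating the efficient score with a weighted average of statistics that each involve a bounded number of observations and have conditional mean exactly zero.

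Our work connects two strands of literature. The first corrects the bias of fixed effects estimators; see Hahn and Newey (2004) and Fern\'andez-Val and Weidner (2016) for classical panels. For three-way effects, besides the two papers above, Weidner and Zylkin (2021) treat the Poisson model with fixed $T$, and Higgins (2026) develops jackknife inference from a known bias structure. The second strand eliminates the effects by conditioning, following Rasch (1960), Andersen (1970), and Chamberlain (1980). Charbonneau (2017), Graham (2017), and Jochmans (2018) condition within small subnetworks of dyadic data, and Bartolucci, Pigini, and Valentini (2024) simulate the full two-way conditional likelihood. Dano, Honor\'e, and Weidner (2025) study identification with general fixed effects. Closest to us in this strand are Muris and Pakel (2025). They introduce the $2\times2\times2$ configurations, or \emph{hexads}, on which we build, and prove asymptotic normality of a composite likelihood estimator for $I=J=T$.

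Section \ref{sec:model} describes the model and the estimator. Section \ref{sec:theory} states the results, Section \ref{sec:differences} compares them with earlier ones, and Section \ref{sec:conclusion} lists what remains open. All theorems are proved in the Appendix.

\section{Model and estimator}\label{sec:model}

\subsection{Model}

For $i\leq I$, $j\leq J$, and $t\leq T$, the data consist of $y_{ijt}\in\{0,1\}$ and $x_{ijt}\in\R^K$, with
\begin{equation}\label{eq:model}
\PP(y_{ijt}=1)=\mu(\pi_{ijt}),\qquad
\pi_{ijt}=x_{ijt}'\beta+\alpha_{it}+\gamma_{jt}+\rho_{ij},\qquad
\mu(\pi)=\frac{1}{1+e^{-\pi}} .
\end{equation}
We condition on the regressors and the effects throughout. In stacked form, $\pi=x\beta+w\phi$, where $\phi=(\alpha,\gamma,\rho)$ and $w$ is the matrix of dummy variables. A \emph{line} is a set of observations obtained by fixing two of the three indices. Thus $w'y$, the sufficient statistic for $\phi$, is the vector of line sums of $y$.

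\subsection{Conditional likelihood estimation}

Choose $m\in\{2,3,\ldots,\infty\}$ and write $(N_1,N_2,N_3)=(I,J,T)$. Split the $l$-th index set into $\max(1,\lfloor N_l/m\rfloor)$ \emph{groups} whose sizes differ by at most one. The three splits are drawn uniformly at random, independently of each other and of the data. Each group has between $\min(m,N_l)$ and $2m$ members. A \emph{block} $B$ is a product of a sender group, a receiver group, and a time group.

Let $\mathcal A_B$ be the set of arrays in $\{0,1\}^B$ with the same line sums as $y_B$. Given the line sums of all blocks, the log-likelihood is
\begin{equation}\label{eq:cl}
\ell_m(\beta)=\sum_B\Big(\beta'x_B'y_B-\log\sum_{a\in\mathcal A_B}\exp(\beta'x_B'a)\Big).
\end{equation}
It is concave and does not involve $\phi$. We define
\[
\hat\beta_m=\arg\max_{\beta\in\R^K}\ell_m(\beta),\qquad
\widehat W_m=-\nabla^2\ell_m(\hat\beta_m)/n .
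\]
For $m=\infty$ there is one block, and $\hat\beta_\infty$ is the exact conditional maximum likelihood estimator.

\begin{remark}[Computation]
A block has at most $8m^3$ observations, so enumeration evaluates \eqref{eq:cl} and its first two derivatives in $\OO(n2^{8m^3})$ operations. Theorems \ref{thm:main} and \ref{thm:bound} allow $m$ to diverge arbitrarily slowly, and for $m^3=o(\log n)$ the cost is $n^{1+o(1)}$. This is an asymptotic statement: blocks small enough to enumerate may lose much information in a given sample. Section \ref{sec:onestep} offers a more practical route to efficiency.
\end{remark}

\section{Asymptotic theory}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Sampling and regularity]\label{ass}
The number $K$ and the constants $0<c_1,c_2<\infty$ are fixed. Everything else may change with the sample size.
\begin{enumerate}[i)]
\item Sampling: the $y_{ijt}$ are independent.
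\item Model: \eqref{eq:model} holds with index $\pi^0=x\beta^0+w\phi^0$.
\item Compactness: all entries of $x$ and $\pi^0$ lie in $[-c_1,c_1]$.
\item Non-collinearity: $\norm{x\Delta-w\phi}_2^2\geq c_2n\norm{\Delta}_2^2$ for all $\Delta\in\R^K$ and all $\phi$.
\item Asymptotics: $I,J,T\geq2$ and $n=IJT\to\infty$.
\end{enumerate}
\end{assumption}

\begin{remark}[Assumption \ref{ass}]
Conditions i)--iv) are implied by those of Stammann (2023), and v) replaces proportional growth. It is minimal, because the effects saturate the model when a dimension equals one. As the design and the parameters may vary with $n$, Theorem \ref{thm:main} i) holds uniformly over all shapes, regressors, and parameters that satisfy the assumption with given $c_1,c_2$.
\end{remark}

\subsection{Asymptotic distribution}

We say that a sequence of panels has \emph{type} $L\subseteq\{1,2,3\}$ if $N_l\to\infty$ for $l\in L$ (the \emph{long} dimensions) and $N_l$ is constant for $l\notin L$ (the \emph{short} dimensions). Every sequence with $n\to\infty$ has a subsequence of some type $L\neq\emptyset$. The estimator does not use the type.

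A \emph{unit} $u$ is a value of the long indices. Let $y_u$, $x_u$, and $w_u$ collect the rows that belong to $u$, and let $s_u$ be the vector of line sums of $y_u$ along the short dimensions. If all dimensions are long, a unit is one observation and $s_u$ is empty. If only $T$ is fixed, a unit is a pair $(i,j)$ and $s_u=\sum_ty_{ijt}$. If $I$ and $T$ are fixed, a unit is a receiver and $s_u$ lists the row and column sums of its $I\times T$ table.

Put $\Omega_u=\E[\Var(y_u\mid s_u)]$. For each regressor $k$, let $\tx_k=x_k-w\phi_k^*$, where $\phi_k^*$ minimizes
\begin{equation}\label{eq:wls}
\sum_u(x_{u,k}-w_u\phi)'\,\Omega_u\,(x_{u,k}-w_u\phi).
\end{equation}
The following quantities do not depend on which minimizer is used:
\[
W_L=\frac1n\sum_u\tx_u'\Omega_u\tx_u,\qquad
U_L=\frac1{\sqrt n}\sum_u\tx_u'\big(y_u-\E[y_u\mid s_u]\big).
\]
For $L=\{1,2,3\}$ we drop the subscript. With $\mu_{ijt}=\mu(\pi^0_{ijt})$, we then recover the profile Hessian and the score of Stammann (2023),
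\[
W=\frac1n\sum_{i,j,t}\mu_{ijt}(1-\mu_{ijt})\tx_{ijt}\tx_{ijt}',\qquad
U=\frac1{\sqrt n}\sum_{i,j,t}\tx_{ijt}(y_{ijt}-\mu_{ijt}).
\]

\begin{theorem}[Asymptotic distribution for panels of any shape]\label{thm:main}
Let Assumption \ref{ass} hold, and let $m\to\infty$ at any rate or $m=\infty$.
\begin{enumerate}[i)]
\item With probability approaching one, $\hat\beta_m$ exists, is unique, and the eigenvalues of $\widehat W_m$ are bounded away from zero and infinity. Moreover,
\[
\sqrt n\,\widehat W_m^{1/2}(\hat\beta_m-\beta^0)\dto\N(0,\eye_K).
\]
\item Along a sequence of type $L$, we have $\widehat W_m-W_L\pto0$ and
\[
\sqrt n(\hat\beta_m-\beta^0)=W_L^{-1}U_L+o_P(1),\qquad W_L^{-1/2}U_L\dto\N(0,\eye_K).
\]
\end{enumerate}
In particular, if $\min(I,J,T)\to\infty$ and $W\to\overline W$, then $\sqrt n(\hat\beta_m-\beta^0)\dto\N(0,\overline W^{-1})$.
\end{theorem}

The proof is in Appendix \ref{app:main}.

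\begin{remark}[Missing observations]
Suppose that Assumption \ref{ass} holds for the complete array, but a nonrandom set of $\varepsilon_nn$ observations is missing. For a directed network without self-links, $\varepsilon_n=1/I$. Let $m\to\infty$ with $m^3\varepsilon_n\to0$, and drop all incomplete blocks from \eqref{eq:cl}. Theorem \ref{thm:main} continues to hold, as we check at the end of its proof.
\end{remark}

\subsection{Efficiency bound}

We call an estimator $\check\beta$ \emph{regular} with limit law $\mathcal R$ if $\sqrt n(\check\beta-\beta_n)\dto\mathcal R$ under every sequence $\pi_n=x\beta_n+w\phi_n$ such that
\begin{equation}\label{eq:regular}
\beta_n=\beta^0+h/\sqrt n\ \text{ for some }h\in\R^K,\qquad
\norm{\pi_n-\pi^0}_\infty\leq1,\qquad
\norm{\pi_n-\pi^0}_2^2=\OO(\sqrt n).
\end{equation}
In words, the limit law is unaffected by changes in the index whose mean square is $\OO(n^{-1/2})$.

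\begin{theorem}[Efficiency]\label{thm:bound}
Let Assumption \ref{ass} hold along a sequence of type $L$ with $W_L\to\overline W_L$. The limit law of every regular estimator is the convolution of $\N(0,\overline W_L^{-1})$ with some probability distribution. The estimator $\hat\beta_m$ of Theorem \ref{thm:main} is regular with limit law $\N(0,\overline W_L^{-1})$.
\end{theorem}

The proof is in Appendix \ref{app:bound}.

\begin{remark}[Theorem \ref{thm:bound}]
If all dimensions are long, the lower bound uses only alternatives with $\norm{\pi_n-\pi^0}_2=\OO(1)$, as in H\'ajek (1970). Otherwise it also changes the effects of a fraction $\OO(n^{-1/2})$ of the units. This is the fixed effects counterpart of perturbing a mixing distribution at rate $n^{-1/2}$, the sense in which conditional likelihood is efficient in one-way panels (Pfanzagl 1993; Hahn 1997).
\end{remark}

The next example shows that $W^{-1}$ is in general unattainable unless $\min(I,J,T)\to\infty$.

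\begin{example}[A short dimension costs information]\label{ex:gap}
Fix any $T\geq2$ and let $I,J\to\infty$ through even numbers. Take $x_{ijt}=(-1)^{i+j}\ind\{t=1\}$, $\phi^0=0$, and a fixed $\beta^0\neq0$. By the symmetry $y\mapsto1-y$, all pairs $u=(i,j)$ have the same $\Var(y_u)$ and the same $\Omega_u$. Since the signs sum to zero over $i$ and over $j$, the coefficients on the $\alpha$ and $\gamma$ dummies can be set to zero in both least-squares problems. Writing $y_1=y_{111}$ and $s=\sum_ty_{11t}$, we get
\[
TW=\min_b\Var(y_1-bs),\qquad TW_{\{1,2\}}=\E[\Var(y_1\mid s)].
\]
The difference is $\min_b\Var(\E[y_1\mid s]-bs)$. It is positive, because $\E[y_1\mid s]=se^{\beta^0}/(se^{\beta^0}+T-s)$ is strictly concave or strictly convex and $s$ takes at least three values. By Theorem \ref{thm:bound}, no regular estimator has the limit law $\N(0,W^{-1})$.
\end{example}

\subsection{Bias correction}\label{sec:onestep}

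We now let $N_*=\min(I,J,T)\to\infty$ and replace the biased profile score by an exactly unbiased one. For any index vector $\pi$, define $\tx(\pi)$ and $W(\pi)$ as above with $\mu_{ijt}=\mu(\pi_{ijt})$, and put $z_{ijt}(\pi)=\mu_{ijt}(1-\mu_{ijt})\tx_{ijt}(\pi)$.

An ordered hexad $\sigma=(i,j,t,i',j',t')$, with $i\neq i'$, $j\neq j'$, $t\neq t'$, has the eight corners $\{i,i'\}\times\{j,j'\}\times\{t,t'\}$. Let $E_\sigma^+$ be the event that $y$ equals one at the corners with an even number of primed indices and zero at the other corners. Let $E_\sigma^-$ be the event with zeros and ones exchanged. These are the two informative wirings of Muris and Pakel (2025). With $z_\sigma=z_{ijt}$, define
\begin{equation}\label{eq:G}
g_\sigma(\pi)=\frac{\ind\{E_\sigma^+\}}{\PP_\pi(E_\sigma^+)}-\frac{\ind\{E_\sigma^-\}}{\PP_\pi(E_\sigma^-)},\qquad
G(\pi)=\frac1n\sum_\sigma z_\sigma(\pi)\,g_\sigma(\pi).
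\end{equation}
The estimator is computed in three steps.
\begin{enumerate}[1.]
\item Take a $\sqrt n$-consistent estimator, such as $\hat\beta_m$ with slowly growing $m$, and round it to the grid $n^{-1/2}\mathbb Z^K$. Call the result $\bar\beta$.
\item Fix $c_3>c_1$. Let $\hat\pi$ maximize the ordinary logit likelihood over all $\pi=x\bar\beta+w\phi$ with $\norm{\pi}_\infty\leq c_3$. (Set $\hat\pi=0$ if there is no such $\pi$.)
\item Set $\tilde\beta=\bar\beta+W(\hat\pi)^{-1}G(\hat\pi)/n$.
\end{enumerate}
The rounding is Le Cam's discretization device (van der Vaart 1998, Section 5.7). The idea that nuisance estimates which depend only on the sufficient statistic preserve unbiasedness goes back at least to Lindsay (1982).

\begin{theorem}[Asymptotic distribution of the debiased estimator]\label{thm:onestep}
Let Assumption \ref{ass} hold and $N_*\to\infty$. Then $W(\hat\pi)-W=\OO_P(N_*^{-1/2})$ and
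\[
\sqrt n(\tilde\beta-\beta^0)=W^{-1}U+\OO_P(N_*^{-1/2}).
\]
\end{theorem}

The proof is in Appendix \ref{app:onestep}.

\begin{remark}[Computation continued]
For $t\neq t'$, let $P$ be the $I\times J$ matrix with entries $y_{ijt}(1-y_{ijt'})/(\mu_{ijt}(1-\mu_{ijt'}))$, and let $Q$ be the same matrix with $t$ and $t'$ exchanged. Since $P_{ij}Q_{ij}=0$,
\[
\sum_{i'\neq i}\sum_{j'\neq j}g_\sigma=P_{ij}(QP'Q)_{ij}-Q_{ij}(PQ'P)_{ij}.
\]
Hence, given $z$, computing $G$ takes $\OO(nT\min(I,J))$ operations. This is $\OO(n^{5/3})$ if the shortest dimension is labeled $t$. If no bound on $c_1$ is known, one can take $c_3=\log\log N_*$. The constants in the proof are at most a fixed power of $e^{c_3}$, so the remainders are only multiplied by a power of $\log N_*$.
\end{remark}

\subsection{Sparse networks}

Assumption \ref{ass} iii) keeps the link probabilities away from zero. The next theorem lets them be of a vanishing order $\tau$.

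\begin{theorem}[Vanishing link probabilities]\label{thm:sparse}
Let Assumption \ref{ass} hold with the bound on $\pi^0$ replaced by $|\pi^0_{ijt}-\log\tau|\leq c_1$, where $\tau=\tau_n\in(0,1]$. If $\tau\min(I,J,T,m)\to\infty$, then
\[
\sqrt n\,\widehat W_m^{1/2}(\hat\beta_m-\beta^0)\dto\N(0,\eye_K),\qquad W^{-1}\widehat W_m\pto\eye_K .
\]
\end{theorem}

The proof is in Appendix \ref{app:sparse}. Here $W$ is of order $\tau$, so the rate is $\sqrt{n\tau}$. Sparser networks need larger blocks, and we make no claim about computation in this case.

\section{Differences to previous results in the literature}\label{sec:differences}

\subsection{Differences in rate conditions and efficiency}

The table lists the asymptotic normality results for model \eqref{eq:model}.
\begin{center}\small
\begin{tabular}{llll}
\hline
 & Dimensions & Link probability & Covariance\\
\hline
Stammann (2023) & proportional & order one & $W^{-1}$\\
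Czarnowske and Stammann (2025) & proportional & order one & $W^{-1}$\\
Muris and Pakel (2025) & all equal to $N$ & $N^{-\delta}$, $\delta<1$ & sandwich\\
Theorems \ref{thm:main} and \ref{thm:onestep} & $N_*\to\infty$ & order one & $W^{-1}$\\
Theorems \ref{thm:main} and \ref{thm:bound} & $N_*\geq2$, $n\to\infty$ & order one & $W_L^{-1}$\\
Theorem \ref{thm:sparse} & $\tau N_*\to\infty$ & order $\tau$ & $W^{-1}$\\
\hline
\end{tabular}
\end{center}
Czarnowske and Stammann (2025) also cover other link functions, predetermined regressors, and undirected networks, which we do not.

Our theorems concern different estimators from the analytical correction, and we prove nothing about that correction outside proportional growth. As a heuristic only, it should leave a bias of order $T^{-2}$, which is negligible only if $IJ=o(T^3)$. Any correction of finite order would lead to a similar polynomial restriction.

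\subsection{Differences in proof strategy}

The bias correction literature expands the profile likelihood, which requires uniformly consistent estimates of the effects. Such estimates are not available when $T$ grows very slowly, because many pairs then never change their outcome. Theorem \ref{thm:main} estimates no effects at all, and Theorem \ref{thm:onestep} needs only mean-square consistency.

We also need no approximation to the distribution of the line sums. Our key step is Lemma \ref{lem:key}, which bounds the part of the efficient score that the line sums can predict. Bonhomme, Jochmans, and Weidner (2026) describe the trade-off between Neyman-orthogonal and fully orthogonal scores. In their terms, the lemma shows that the two scores agree to first order in our model as soon as $N_*\to\infty$.

\section{Conclusion}\label{sec:conclusion}

Efficient inference in the three-way logit model requires no relation between the panel dimensions. The covariance matrix known from proportional growth is attained whenever the shortest dimension diverges, and otherwise the same estimator attains a bound that can be strictly larger. The arguments rely on sufficiency and strict exogeneity, so probit and dynamic models remain open. We have not studied the finite sample performance of the estimators.

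\clearpage
\appendix
\noindent{\LARGE\textbf{Appendix}}

\section{Notation}\label{app:notation}

We work along a sequence of type $L$ and take $n$ large. Then each short dimension forms a single group, and blocks are unions of units. Groups in long dimensions have at least $m_*=\min(m,\min_{l\in L}N_l)$ members, and $m_*\to\infty$. Let $\G$ be the $\sigma$-field generated by the partition and the line sums of all blocks. Both $w'y$ and all $s_u$ are $\G$-measurable.

We write $\norm{\cdot}_2$ for the Euclidean (Frobenius) norm and $\norm{\cdot}_\infty$ for the largest absolute entry. Constants $c,C>0$ may change from line to line. They may depend on $K$, on $c_1,c_2,c_3$, on the short dimensions, and on stated bounds, but not on $n$ or $m$.

Each unit has $q=\prod_{l\notin L}N_l$ observations. Let $\V\subseteq\R^q$ be the space of arrays whose line sums along all short dimensions vanish, and let $\Pi$ be the orthogonal projection onto $\V$, applied unit by unit. The complement $\V^\perp$ is spanned by the dummies of the effects that are specific to one unit. A basis of $\V$ is
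\[
d_r=\bigotimes_{l\notin L}(e_{r_l}-e_1),
\]
where the $e$'s are coordinate vectors and $r$ runs over the $R=\prod_{l\notin L}(N_l-1)$ positions with all $r_l\geq2$. Every $\xi\in\V$ satisfies $\xi=\sum_r\xi_rd_r$, where $\xi_r$ is the entry of $\xi$ at position $r$. The positive and negative parts $d_r^+,d_r^-\in\{0,1\}^q$ have the same line sums. If there is no short dimension, then $q=R=1$, $\V=\R$, $d_1^+=1$, and $d_1^-=0$.

The range of $\Omega_u$ lies in $\V$. We therefore choose the minimizer in \eqref{eq:wls} so that the columns of each $\tx_u$ lie in $\V$, which determines $\tx$ by Lemma \ref{lem:residuals} i). With $z_u=\Omega_u\tx_u$, we have
\begin{equation}\label{eq:normal}
\tx=\Pi x-\sum_{l\in L}\zeta^{l},\qquad w'z=0,
\end{equation}
where $\zeta^l_u$ does not depend on the coordinate $u_l$. The second identity is the system of normal equations, and it says that all line sums of $z$ vanish. Finally, let
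\[
f_u=\tx_u'(y_u-\E[y_u\mid s_u]),\qquad Z=\sum_uf_u=\sqrt n\,U_L .
\]
An argument $\pi$, as in $Z(\pi)$, means that all expectations in the definition are taken under $\PP_\pi$. We put $\pi^h=\pi^0+xh/\sqrt n$ and write $\PP_h,\E_h$ for the corresponding law. Stochastic orders refer to $\PP_0$ unless stated otherwise.

\section{Proofs of main text results}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

By passing to subsequences and using Lemma \ref{lem:residuals} i), we may assume that the sequence has type $L$ and that $W_L\to\overline W_L>0$.

\medskip\noindent\textbf{Expansion of the score.}
Fix $h\in\R^K$. Since $x'y-Z(\pi^h)$ is $\G$-measurable,
\[
\nabla\ell_m(\beta^0+h/\sqrt n)=x'y-\E_h[x'y\mid\G]=Z(\pi^h)-\E_h[Z(\pi^h)\mid\G].
\]
By Lemma \ref{lem:key}, the last term is $o_P(\sqrt n)$ under $\PP_h$. By Lemma \ref{lem:local} i), the same holds under $\PP_0$. Lemma \ref{lem:local} ii) now gives
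\begin{equation}\label{eq:score}
n^{-1/2}\nabla\ell_m(\beta^0+h/\sqrt n)=U_L-W_Lh+o_P(1).
\end{equation}

\noindent\textbf{Expansion of the criterion.}
Put $S_n=n^{-1/2}\nabla\ell_m(\beta^0)$ and
\[
\Gamma_n(h)=h'S_n-\ell_m(\beta^0+h/\sqrt n)+\ell_m(\beta^0)=\log\E_0[\exp(h'S_n)\mid\G].
\]
This function is convex, $\Gamma_n(0)=0$, and $\nabla\Gamma_n(h)\pto\overline W_Lh$ by \eqref{eq:score}. The integrand in $\Gamma_n(h)=\int_0^1h'\nabla\Gamma_n(th)\,dt$ is monotone, so the integral lies between its left and right Riemann sums. Hence $\Gamma_n(h)\pto h'\overline W_Lh/2$ for each $h$. For convex functions, pointwise convergence in probability is uniform on compact sets (Pollard 1991).

The derivatives converge as well. Indeed, consider any nonrandom cumulant generating functions $\Gamma_n$ of finitely supported laws that converge locally uniformly to $h'\overline W_Lh/2$. The functions $e^{\Gamma_n}$ extend to entire functions on $\mathbb C^K$ whose modulus at $h$ is at most $e^{\Gamma_n(\operatorname{Re}h)}$. By Montel's theorem and the identity theorem, they converge to $\exp(h'\overline W_Lh/2)$ locally uniformly, with all derivatives. Applying this along almost surely convergent subsequences gives
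\begin{equation}\label{eq:hessian}
\sup_{\norm{h}_2\leq M}\norm{\nabla^2\Gamma_n(h)-\overline W_L}_2\pto0\qquad\text{for every }M .
\end{equation}

\noindent\textbf{The estimator.}
The vector $\hat h=\sqrt n(\hat\beta_m-\beta^0)$ maximizes $h'S_n-\Gamma_n(h)$, and $S_n=U_L+o_P(1)=\OO_P(1)$. Fix $\varepsilon>0$. With probability approaching one, this concave function is larger at $\overline W_L^{-1}U_L$ than anywhere on the sphere of radius $\varepsilon$ around that point. So a maximizer exists inside the sphere, and it is unique by \eqref{eq:hessian}. Thus $\hat h=W_L^{-1}U_L+o_P(1)$ and $\widehat W_m=\nabla^2\Gamma_n(\hat h)\pto\overline W_L$. Lemma \ref{lem:local} iii) completes the proof.

If incomplete blocks are dropped, the score at $\beta^0+h/\sqrt n$ changes by $\sum_u(f_u(\pi^h)-\E_h[f_u(\pi^h)\mid\G])$, where the sum covers at most $8m^3\varepsilon_nn=o(n)$ units. Its second moment under $\PP_h$ is $o(n)$. Hence \eqref{eq:score} and the rest of the argument are unchanged.\hfill\qedsymbol

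\subsection{Proof of Theorem \ref{thm:bound}}\label{app:bound}

A sequence $\pi_n$ as in \eqref{eq:regular} satisfies Assumption \ref{ass} with $c_1+1$ in place of $c_1$, and $W_L(\pi_n)\to\overline W_L$ by Lemma \ref{lem:residuals} iii). So Theorem \ref{thm:main} shows that $\hat\beta_m$ is regular with the stated limit. For the lower bound, we construct local mixtures and then use the classical characteristic function proof of the convolution theorem, due to Bickel.

\medskip\noindent\textbf{Local mixtures.}
For $\lambda\in\V^\perp$, the number $\lambda'y_u$ depends only on $s_u$, and different values of $s_u$ give different linear functions of $\lambda$. The exponentials of these functions are linearly independent on any open subset of $\V^\perp$. We can therefore choose finitely many $\lambda_k\in\V^\perp$, with $\norm{\lambda_k}_\infty\leq1/2$ and not depending on $u$ or $n$, such that the $\exp(\lambda_k'y_u)$ form a basis for the functions of $s_u$.

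Let $\Lambda_{uk}=\exp(\lambda_k'y_u)/\E_0\exp(\lambda_k'y_u)$, which is the likelihood ratio for adding $\lambda_k$ to $\pi_u^0$. There are uniformly bounded $b_{uk}\in\R^K$ with
\begin{equation}\label{eq:span}
\tx_u'(\E_0[y_u\mid s_u]-\E_0y_u)=\sum_kb_{uk}\Lambda_{uk}=\sum_kb_{uk}(\Lambda_{uk}-1).
\end{equation}
The second equality holds because the left side has mean zero. Let $b_{uk}^\pm$ be the entrywise positive and negative parts of $b_{uk}$.

For $\theta=(h,\theta_+,\theta_-)\in\R^K\times[0,\infty)^{2K}$, define a law $\mathbb Q_\theta$ as follows. Independently across units, set $\lambda_u=\lambda_k$ with probability $(\theta_+'b_{uk}^++\theta_-'b_{uk}^-)/\sqrt n$, and $\lambda_u=0$ with the remaining probability. Then generate $y$ from the index $\pi_u=\pi_u^0+\tx_uh/\sqrt n+\lambda_u$.

Each realization of $\pi$ belongs to the model, with slope $\beta^0+h/\sqrt n$. Also, $\norm{\pi-\pi^0}_\infty\leq1$ for large $n$, and $\E\norm{\pi-\pi^0}_2^2=\OO(\sqrt n)$. Let $\check\beta$ be regular and $V_n=\sqrt n(\check\beta-\beta^0)$. Since regularity applies to every sequence in \eqref{eq:regular}, the convergence is uniform over realizations with $\norm{\pi-\pi^0}_2^2\leq M\sqrt n$, for each $M$. By Markov's inequality, $V_n-h\dto\mathcal R$ under $\mathbb Q_\theta$.

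\medskip\noindent\textbf{Likelihood ratios.}
The likelihood ratio of $y_u$ under $\mathbb Q_\theta$ against $\PP_0$ is $1+\theta'\psi_u/\sqrt n+\OO(1/n)$, uniformly in $u$ and $y_u$, where
\[
\psi_u=\Big(\tx_u'(y_u-\E_0y_u),\ \sum_kb_{uk}^+(\Lambda_{uk}-1),\ \sum_kb_{uk}^-(\Lambda_{uk}-1)\Big).
\]
The $\psi_u$ are independent, bounded, and centered, so the remainders are centered too. With $\Psi_n=n^{-1/2}\sum_u\psi_u$, it follows that
\[
\log(d\mathbb Q_\theta/d\PP_0)=\theta'\Psi_n-\theta'\Var(\Psi_n)\theta/2+o_P(1).
\]
Along a subsequence, $\Var(\Psi_n)\to\Sigma$ and $(V_n,\Psi_n)\dto(V,\Psi)$ with $\Psi\sim\N(0,\Sigma)$. Le Cam's third lemma (van der Vaart 1998, Theorem 6.6) then shows that the characteristic function $\chi$ of $\mathcal R$ satisfies
\[
\chi(\omega)=\E\exp\big(\mathrm i\omega'(V-h)+\theta'\Psi-\theta'\Sigma\theta/2\big).
\]
The right side is entire in $\theta$ and constant on a subset of $\R^{3K}$ with nonempty interior. So the identity holds for all $\theta\in\mathbb C^{3K}$.

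For $\theta=(h,-h,h)$, \eqref{eq:span} gives $\theta'\psi_u=h'f_u$. Hence $\theta'\Psi=h'U_\infty$, where $U_\infty$ is the limit of $U_L$, and $\theta'\Sigma\theta=h'\overline W_Lh$. Taking $h=-\mathrm i\overline W_L^{-1}\omega$ yields
\[
\chi(\omega)=\exp(-\omega'\overline W_L^{-1}\omega/2)\;\E\exp\big(\mathrm i\omega'(V-\overline W_L^{-1}U_\infty)\big),
\]
which is the asserted convolution.\hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:onestep}}\label{app:onestep}

Here $L=\{1,2,3\}$. For each $M$, the number of grid points within $M/\sqrt n$ of $\beta^0$ is bounded. It therefore suffices to treat a nonrandom $\bar\beta=\beta^0+h/\sqrt n$ with bounded $h=h_n$. Then $\pi^h$ is feasible in Step 2 for large $n$. On the feasible set, $y'\pi=y'x\bar\beta+\phi'w'y$. So the unique maximizer $\hat\pi$ is a function of $w'y$ alone.

\medskip\noindent\textbf{Fitted index.}
The log-likelihood is strongly concave on $\{\norm{\pi}_\infty\leq c_3\}$, which gives $c\norm{\hat\pi-\pi^h}_2^2\leq(y-\E_hy)'(\hat\pi-\pi^h)$. The vector $\hat\pi-\pi^h$ lies in the column space of $w$. Its norm is thus at most $C$ times that of the projection of $y-\E_hy$ onto this space, and
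\begin{equation}\label{eq:fit}
\E_h\norm{\hat\pi-\pi^h}_2^2\leq C\operatorname{rank}(w)\leq Cn/N_* .
\end{equation}

\noindent\textbf{Estimated weights.}
The two wirings have the same line sums, so $\PP_\pi(E_\sigma^+)/\PP_\pi(E_\sigma^-)$ is the same at $\hat\pi$ and at $\pi^h$. Therefore
\[
G(\hat\pi)-G(\pi^h)=\frac1n\sum_\sigma D_\sigma\,g_\sigma(\pi^h),\qquad
D_\sigma=z_\sigma(\hat\pi)\frac{\PP_{\pi^h}(E_\sigma^+)}{\PP_{\hat\pi}(E_\sigma^+)}-z_\sigma(\pi^h),
\]
and each $D_\sigma$ is a function of $w'y$. The ratio in $D_\sigma$ differs from one by at most $C$ times the sum of $|\hat\pi-\pi^h|$ over the eight corners. Each observation is a corner of at most $8n$ ordered hexads. By Lemma \ref{lem:residuals} ii) and iii),
\[
\sum_\sigma\norm{D_\sigma}_2^2\leq Cn\norm{\hat\pi-\pi^h}_2^2 .
\]
If $\sigma$ and $\tilde\sigma$ have no common corner, then $D_\sigma'D_{\tilde\sigma}g_{\tilde\sigma}(\pi^h)$ is unchanged when one wiring of $\sigma$ is replaced by the other. By Lemma \ref{lem:switch} i), its product with $g_\sigma(\pi^h)$ has mean zero under $\PP_h$. Each hexad shares a corner with at most $64n$ hexads, and the $g_\sigma(\pi^h)$ are bounded. Using \eqref{eq:fit}, we obtain
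\begin{equation}\label{eq:plugin}
\E_h\norm{G(\hat\pi)-G(\pi^h)}_2^2\leq\frac{C}{n}\,\E_h\sum_\sigma\norm{D_\sigma}_2^2\leq Cn/N_* .
\end{equation}

\noindent\textbf{Known weights.}
For $m=\infty$ and reference state $0$, the statistic \eqref{eq:Gstar} of Lemma \ref{lem:key} is $G^*=\sum_\sigma z_\sigma g_\sigma/\prod_l(N_l-1)$. Hence $G(\pi^h)=(1-\OO(1/N_*))G^*$, and that lemma gives
\begin{equation}\label{eq:known}
\E_h\norm{G(\pi^h)-Z(\pi^h)}_2^2\leq Cn/N_* .
\end{equation}
Combining \eqref{eq:plugin} and \eqref{eq:known} with Lemma \ref{lem:local} yields $G(\hat\pi)/\sqrt n=U-Wh+\OO_P(N_*^{-1/2})$. By \eqref{eq:fit}, Lemma \ref{lem:residuals} iii), and Lemma \ref{lem:local} i), we also have $W(\hat\pi)=W+\OO_P(N_*^{-1/2})$. The claim follows from $\sqrt n(\tilde\beta-\beta^0)=h+W(\hat\pi)^{-1}G(\hat\pi)/\sqrt n$.\hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}

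Again $L=\{1,2,3\}$. Redefine $\pi^h=\pi^0+xh/\sqrt{n\tau}$. We track the dependence on $\tau$ in the lemmas of Appendix \ref{app:lemmas}.

\medskip\noindent\textbf{Lemma \ref{lem:residuals}.}
The weights $\mu(1-\mu)/\tau$ are bounded, bounded away from zero, and Lipschitz in $\pi$. Rescaling the weights does not change $\tx$. So the lemma holds for $\tx$, $z/\tau$, and $W/\tau$.

\medskip\noindent\textbf{Lemma \ref{lem:local}.}
Each link probability changes by $\OO(\sqrt{\tau/n})$, so each factor in \eqref{eq:chi} is still $1+\OO(1/n)$. Next, $\norm{\tx(\pi^h)-\tx}_2\leq C\tau^{-1/2}$. The first sum in \eqref{eq:shift} thus has variance $\OO(1)$, and replacing $\tx(\pi^h)$ by $\tx$ in the second costs $\OO(1)$. The Taylor remainders are $\OO(\tau/(n\tau))$ each. Hence $Z(\pi^h)=Z-nWh/\sqrt{n\tau}+\OO_P(1)$. The central limit theorem holds because the $f_u$ are bounded and $n\tau\to\infty$.

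\medskip\noindent\textbf{Lemma \ref{lem:key}.}
Take the reference state $0$, so that the nontrivial switches are hexads. In Step 3, $\E\norm{\eta}_2^2\leq Cn\tau^2/m_*$ and $\E g_u(0,1)^2\leq C/\tau$. The linear error therefore has second moment at most $Cn\tau/m_*$.

In Step 4, $\sum_\kappa|\omega_\kappa|\leq Cn\tau$. Two hexads with at least two common corners intersect in a face $F$ with $2^k$ corners, $k\in\{1,2,3\}$. The hexads that contain a given such face have total absolute weight at most $C\tau m_*^{-k}$. Each wiring has $2^{k-1}$ ones on $F$, so $\E(\E[g_\kappa\mid y_F])^2\leq C\tau^{-2^{k-1}}$. The same bound holds for $\E[\check g_\kappa\mid y_F]$, which is the residual from an orthogonal projection of $\E[g_\kappa\mid y_F]$. By conditional independence given $y_F$, it also bounds $|\E\check g_\kappa\check g_{\kappa'}|$. The nonlinear error thus has second moment at most
\[
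Cn\tau\sum_{k=1}^3\tau m_*^{-k}\tau^{-2^{k-1}}=Cn\tau\Big(\frac1{m_*}+\frac1{m_*^2\tau}+\frac1{m_*^3\tau^3}\Big)=o(n\tau).
\]

Consequently $\E_h\norm{\E_h[Z(\pi^h)\mid\G]}_2^2=o(n\tau)$. The proof in Appendix \ref{app:main} now applies with $n\tau$ in place of $n$ and $W/\tau$ in place of $W_L$.\hfill\qedsymbol

\section{Intermediate results}\label{app:lemmas}

\subsection{Weighted residuals}

\begin{lemma}[Bounds for the residuals]\label{lem:residuals}
Let Assumption \ref{ass} hold, and let $\norm{\pi}_\infty$ and $\norm{\dot\pi}_\infty$ be bounded. Then
\begin{enumerate}[i)]
\item the eigenvalues of $\Omega_u(\pi)$ on $\V$, and those of $W_L(\pi)$, lie in $[c,C]$;
\item $\norm{\tx(\pi)}_\infty+\norm{z(\pi)}_\infty\leq C$;
\item $\norm{\tx(\pi)-\tx(\dot\pi)}_2+\norm{z(\pi)-z(\dot\pi)}_2+\sqrt n\norm{W_L(\pi)-W_L(\dot\pi)}_2\leq C\norm{\pi-\dot\pi}_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
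For i), each state $a\in\{0,1\}^q$ has probability $p_u(a)\geq c$. The states $d_r^+$ and $d_r^-$ have the same line sums, so $\xi'\Omega_u\xi\geq p_u(d_r^+)p_u(d_r^-)(\xi'd_r)^2$ for every $r$. The $d_r$ span $\V$, which gives the lower bound for $\Omega_u$. The upper bound holds because $y_u$ is bounded. The lower bound for $W_L$ follows from Assumption \ref{ass} iv), and the upper bound from taking $\phi=0$ in \eqref{eq:wls}.

For ii), consider one regressor. A \emph{face} with free set $A\subseteq L$ is a set of units obtained by fixing the coordinates in $L\setminus A$. We show by downward induction on $|A|$ that the mean of $\norm{\tx_u}_2^2$ over every face is at most $C$. The case $A=\emptyset$ is the claim.

Let $F$ have free set $A$. Let $M_l$ average over the $l$-th coordinate, and put $D=\prod_{l\in L\setminus A}(\mathrm{Id}-M_l)$, with $D=\mathrm{Id}$ if $A=L$. The operator $D$ annihilates $\zeta^l$ for $l\notin A$. So \eqref{eq:normal} gives
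\[
\tx=\xi-\sum_{l\in A}D\zeta^l,\qquad \xi=D\Pi x+(\mathrm{Id}-D)\tx .
\]
The array $D\Pi x$ is bounded. The array $(\mathrm{Id}-D)\tx$ is a signed sum of averages of $\tx$ over nonempty sets of coordinates in $L\setminus A$. By Jensen's inequality, the mean square on $F$ of each such average is at most the mean square of $\tx$ on a face with a larger free set. Hence $\xi$ has bounded mean square on $F$.

For $l\in A$, the array $D\zeta^l$ does not depend on $u_l$, while $z_u$ sums to zero over $u_l$. Therefore $\sum_{u\in F}\tx_u'\Omega_u\tx_u=\sum_{u\in F}\tx_u'\Omega_u\xi_u$. Part i) and the Cauchy--Schwarz inequality give $\sum_{u\in F}\norm{\tx_u}_2^2\leq C\sum_{u\in F}\norm{\xi_u}_2^2$, which completes the induction.

For iii), let $\delta=\tx(\pi)-\tx(\dot\pi)$, again for one regressor. It lies in the column space of $w$, so the normal equations at $\pi$ and $\dot\pi$ give
\[
\sum_u\delta_u'\Omega_u(\pi)\delta_u=\sum_u\delta_u'\big(\Omega_u(\dot\pi)-\Omega_u(\pi)\big)\tx_u(\dot\pi).
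\]
The matrix $\Omega_u$ is a smooth function of $\pi_u$. By i) and ii), $\norm{\delta}_2\leq C\norm{\pi-\dot\pi}_2$. The other two bounds follow from $z_u=\Omega_u\tx_u$ and $W_L=\tx'z/n$.
\end{proof}

\subsection{Approximation of the score by switches}

A \emph{switch} $\kappa=(S,a,b)$ consists of a set $S$ of units in one block and two binary configurations $a,b$ on $S$ such that $b-a$, extended by zero, has vanishing line sums in all three directions. Switches are moves in the sense of Diaconis and Sturmfels (1998), and they give identifying pairs in the sense of Dano, Honor\'e, and Weidner (2025). In this subsection, all quantities are evaluated at a given $\pi$ and $p_u(a)=\PP(y_u=a)$. Define
\[
g_\kappa=\frac{\ind\{y_S=b\}}{\PP(y_S=b)}-\frac{\ind\{y_S=a\}}{\PP(y_S=a)},\qquad
g_u(a_u,b_u)=\frac{\ind\{y_u=b_u\}}{p_u(b_u)}-\frac{\ind\{y_u=a_u\}}{p_u(a_u)} .
\]

\begin{lemma}[Switch statistics]\label{lem:switch}
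Fix the partition and a switch $\kappa=(S,a,b)$.
\begin{enumerate}[i)]
\item If a function $H(y)$ is unchanged when $y_S=a$ is replaced by $y_S=b$, then $\E[g_\kappa H]=0$. In particular, $\E[g_\kappa\mid\G]=0$.
\item The statistic $\check g_\kappa=g_\kappa-\sum_{u\in S}g_u(a_u,b_u)$ satisfies $\E[\check g_\kappa\mid y_u]=0$ for every unit $u$. If $\kappa$ and $\kappa'$ have at most one unit in common, then $\E[\check g_\kappa\check g_{\kappa'}]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By independence, $\E[g_\kappa H]=\E[H(b,y_{S^c})-H(a,y_{S^c})]$. A switch preserves the line sums of every block, which proves i). Independence also gives $\E[g_\kappa\mid y_u]=g_u(a_u,b_u)$ for $u\in S$, and all these statistics have mean zero. The last claim follows by conditioning on the common unit, if there is one.
\end{proof}

Part ii) is the first step of the decomposition of Hoeffding (1948). We now choose weights so that the linear parts of the switch statistics add up to the score.

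\begin{lemma}[The line sums do not predict the score]\label{lem:key}
Let Assumption \ref{ass} hold, let $\norm{\pi}_\infty$ be bounded, and let $m_*>R$. There is a linear combination $G^*$ of switch statistics, with coefficients that do not depend on $y$, such that
\[
\E_\pi\norm{\E_\pi[Z(\pi)\mid\G]}_2^2\leq\E_\pi\norm{Z(\pi)-G^*}_2^2\leq Cn/m_* .
\]
The outer expectations include the random partition.
\end{lemma}

\begin{proof}
The first inequality follows from Lemma \ref{lem:switch} i) and Jensen's inequality. For the second, we treat each coordinate separately, so let $K=1$.

\medskip\noindent\textbf{Step 1: one unit.}
For each possible value of $s_u$, fix a reference state with these line sums. Write $\bar a$ for the reference state with the same line sums as $a\in\{0,1\}^q$. Let $f_u(a)$ be the value of $f_u$ at $y_u=a$, which is bounded by Lemma \ref{lem:residuals} ii). Since $\E[f_u\mid s_u]=0$,
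\begin{equation}\label{eq:unit}
\sum_ap_u(a)f_u(a)\,g_u(\bar a,a)=f_u,\qquad
\sum_ap_u(a)f_u(a)\,(a-\bar a)=\E[y_uf_u]=z_u .
\end{equation}

\noindent\textbf{Step 2: completing a change to a switch.}
Fix the partition, a unit $u$, and a state $a$. Independently for each $l\in L$, draw $R$ indices $v_l(r)$ uniformly without replacement from the other members of the group of $u_l$. For $\emptyset\neq E\subseteq L$, let $u^{r,E}$ be the unit with coordinates $v_l(r)$ for $l\in E$ and $u_l$ for $l\notin E$. The unit $u$ and all the $u^{r,E}$ are distinct and lie in one block.

Change unit $u$ from $\bar a$ to $a$. For each $(r,E)$, consider the number $(-1)^{|E|}(a-\bar a)_r\in\{-1,0,1\}$. If it is $1$, change $u^{r,E}$ from $d_r^-$ to $d_r^+$. If it is $-1$, make the opposite change. If it is $0$, leave $u^{r,E}$ out. Because $a-\bar a\in\V$, the total change is
\[
\sum_r(a-\bar a)_r\Big(\bigotimes_{l\in L}(e_{u_l}-e_{v_l(r)})\Big)\otimes d_r .
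\]
All its line sums vanish, so we have defined a switch $\kappa(u,a,v)$. With $\E_v$ denoting the average over the draws, set
\begin{equation}\label{eq:Gstar}
G^*=\sum_u\sum_ap_u(a)f_u(a)\,\E_v\,g_{\kappa(u,a,v)}=\sum_\kappa\omega_\kappa g_\kappa .
\end{equation}
In the last sum, $\kappa$ runs over the triples $(u,a,v)$, and $\omega_\kappa$ is $p_u(a)f_u(a)$ times the probability of $v$.

\medskip\noindent\textbf{Step 3: the linear part.}
Let $A_l$ be the operator that averages over the other members of the group in coordinate $l$. The $A_l$ are commuting symmetric contractions in $\norm{\cdot}_2$. The probability that $u^{r,E}=u'$ is the $(u,u')$ entry of $\prod_{l\in E}A_l$. By \eqref{eq:unit},
\begin{equation}\label{eq:decomp}
G^*-Z=\sum_u\sum_r\eta_{u,r}\,g_u(d_r^-,d_r^+)+\sum_\kappa\omega_\kappa\check g_\kappa,\qquad
\eta=\sum_{\emptyset\neq E\subseteq L}(-1)^{|E|}\prod_{l\in E}A_l\,z .
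\end{equation}
Given the partition, the terms of the first sum are centered and independent across units. Its second moment is thus at most $C\norm{\eta}_2^2\leq C\sum_{l\in L}\norm{A_lz}_2^2$.

Now average over the partition. Given that the group of $u_l$ has size $\nu$, the entry $(A_lz)_{u,r}$ is the mean of a simple random sample of $\nu-1$ out of $N_l-1$ numbers. By \eqref{eq:normal}, these numbers sum to $-z_{u,r}$. Hence
\[
\E(A_lz)_{u,r}^2\leq\norm{z}_\infty^2\Big(\frac1{(N_l-1)^2}+\frac1{\nu-1}\Big)\leq\frac C{m_*},
\]
and the first sum in \eqref{eq:decomp} has second moment at most $Cn/m_*$.

\medskip\noindent\textbf{Step 4: the nonlinear part.}
Fix the partition again. The sets $S_\kappa$ have bounded size, so $|\check g_\kappa|\leq C$. Also, $\sum_\kappa|\omega_\kappa|\leq Cn$. We claim that for any two distinct units $u',u''$,
\begin{equation}\label{eq:pairs}
\sum_{\kappa:\ u',u''\in S_\kappa}|\omega_\kappa|\leq C/m_* .
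\end{equation}
The sum is empty unless both units lie in one block, say with $n_B$ units. Summing over $u$ in this block and averaging over $v$ amounts to taking $n_B$ times an expectation in which, independently for each $l$, the indices $u_l$ and $(v_l(r))_r$ form a uniform ordered sample without replacement from the group. Under this law, each of the units $u$ and $u^{r,E}$ is uniform on the block. Any two of them use different members of the sample in at least one coordinate. So a given two of them equal $u'$ and $u''$ with probability at most $n_B^{-1}(m_*-1)^{-1}$. The number of such pairs and the number of states $a$ are bounded, which proves \eqref{eq:pairs}.

By Lemma \ref{lem:switch} ii) and \eqref{eq:pairs},
\[
\E\Big(\sum_\kappa\omega_\kappa\check g_\kappa\Big)^2\leq C\sum_\kappa|\omega_\kappa|\sum_{\kappa':\ |S_\kappa\cap S_{\kappa'}|\geq2}|\omega_{\kappa'}|\leq Cn/m_* .
\]
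Together with Step 3, this proves the lemma.
\end{proof}

\subsection{Local alternatives}

\begin{lemma}[Contiguity and central limit theorem]\label{lem:local}
Let Assumption \ref{ass} hold, and let $h=h_n$ be nonrandom and bounded. Then
\begin{enumerate}[i)]
\item $\PP_0(\mathcal E)\leq C\,\PP_h(\mathcal E)^{1/2}$ for every event $\mathcal E$;
\item $Z(\pi^h)=Z-\sqrt n\,W_Lh+\OO_P(1)$;
\item $W_L^{-1/2}U_L\dto\N(0,\eye_K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mu^h=\mu(\pi^h)$. Part i) follows from the Cauchy--Schwarz inequality and
\begin{equation}\label{eq:chi}
\E_h\Big(\frac{d\PP_0}{d\PP_h}\Big)^2=\prod_{i,j,t}\Big(1+\frac{(\mu_{ijt}-\mu^h_{ijt})^2}{\mu^h_{ijt}(1-\mu^h_{ijt})}\Big)\leq(1+C/n)^n\leq e^C .
\end{equation}
For ii), we have
\begin{equation}\label{eq:shift}
\begin{split}
Z(\pi^h)-Z={}&\sum_u(\tx_u(\pi^h)-\tx_u)'(y_u-\E_0[y_u\mid s_u])\\
&-\sum_u\tx_u(\pi^h)'(\E_h[y_u\mid s_u]-\E_0[y_u\mid s_u]).
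\end{split}
\end{equation}
Lemma \ref{lem:residuals} iii) gives $\norm{\tx(\pi^h)-\tx}_2\leq C$, so the first sum is centered with bounded variance. A Taylor expansion gives, uniformly in $u$ and $s_u$,
\[
\E_h[y_u\mid s_u]-\E_0[y_u\mid s_u]=\Var_0(y_u\mid s_u)\,x_uh/\sqrt n+\OO(1/n).
\]
The second sum is therefore $n^{-1/2}\sum_u\tx_u'\Var_0(y_u\mid s_u)x_uh+\OO(1)$. The leading term has bounded variance and mean $n^{-1/2}z'xh=\sqrt n\,W_Lh$, where we used $w'z=0$.

For iii), the $f_u$ are independent, centered, and bounded, and $\Var(U_L)=W_L\geq c\,\eye_K$. The Lindeberg--Feller theorem applies.
\end{proof}

\section*{References}
\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. \emph{Journal of the Royal Statistical Society B} 32.

Bartolucci, F., C. Pigini, and F. Valentini (2024). MCMC conditional maximum likelihood for the two-way fixed-effects logit. \emph{Econometric Reviews} 43.

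Bonhomme, S., K. Jochmans, and M. Weidner (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Chamberlain, G. (1980). Analysis of covariance with qualitative data. \emph{Review of Economic Studies} 47.

Charbonneau, K. B. (2017). Multiple fixed effects in binary response panel data models. \emph{Econometrics Journal} 20.

Czarnowske, D., and A. Stammann (2025). (Debiased) inference for fixed effects estimators with three-dimensional panel and network data. arXiv:2512.18678, version of October 2026.

Dano, K., B. E. Honor\'e, and M. Weidner (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.

Diaconis, P., and B. Sturmfels (1998). Algebraic algorithms for sampling from conditional distributions. \emph{Annals of Statistics} 26.

Fern\'andez-Val, I., and M. Weidner (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. \emph{Journal of Econometrics} 192.

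Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85.

Hahn, J. (1997). A note on the efficient semiparametric estimation of some exponential panel models. \emph{Econometric Theory} 13.

Hahn, J., and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72.

H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 14.

Higgins, A. (2026). Jackknife inference for fixed effects models. arXiv:2602.21903.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19.

Jochmans, K. (2018). Semiparametric analysis of network formation. \emph{Journal of Business \& Economic Statistics} 36.

Lindsay, B. (1982). Conditional score functions: some optimality results. \emph{Biometrika} 69.

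Muris, C., and C. Pakel (2025). Triadic network formation. arXiv:2509.26420.

Neyman, J., and E. L. Scott (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16.

Pfanzagl, J. (1993). Incidental versus random nuisance parameters. \emph{Annals of Statistics} 21.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7.

Rasch, G. (1960). \emph{Probabilistic Models for Some Intelligence and Attainment Tests}. Danish Institute for Educational Research.

Stammann, A. (2023). Debiased fixed effects estimation of binary logit models with three-dimensional panel data. arXiv:2311.04073.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Weidner, M., and T. Zylkin (2021). Bias and consistency in three-way gravity models. \emph{Journal of International Economics} 132.

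\end{document}
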